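# Factorial Lower Bounds for Precedence Branching with Semidefinite Relaxations of the Single-Row Facility Layout Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study branch-and-bound for the single-row facility layout problem (SRFLP) with bounds from semidefinite programming (SDP). Anjos and Vannelli found experimentally that branching adds little to their root bound, and used triangle inequalities instead. We ask how much branching can add, for algorithms that branch by requiring some facilities to precede others and discard subproblems only by their bounds. First, we give instances with $n$ facilities on which triangle inequalities make the root relaxation exact, while branching without them needs $(n!)^{1-o(1)}$ subproblems. Next, we allow all triangle inequalities, or any fixed level of the Lasserre hierarchy, and assume that the subproblems are disjoint. The complete bipartite graph $K_{n/2,n/2}$ then needs $n!/2^{\Theta(n)}$ subproblems, and the best tree with $(n!)^\theta$ leaves closes a fraction $\theta+o(1)$ of its root gap. Finally, the worst case at level $k$ is $(\Theta(n/k))^n$ subproblems for $\ln n\le k\le n$. Dynamic programming, in comparison, needs $2^n$ states.

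**Key words:** Single-Row Facility Layout, Linear Arrangement, Semidefinite Optimization, Branch-and-Bound, Partial Orders.

## 1 Introduction

In the single-row facility layout problem (SRFLP), $n$ facilities of lengths $\ell_1,\dots,\ell_n$ are to be placed side by side on a line. Each pair has a weight $c_{ij}\ge0$, and the weighted sum of the distances between centers is to be minimized. With unit lengths this is the minimum linear arrangement problem.

The oldest exact methods are the branch-and-bound algorithm of Simmons [22] and the dynamic program of Picard and Queyranne [20], which has $2^n$ states. Anjos, Kennings and Vannelli [1] introduced an SDP relaxation $\mathcal X_n$. After experiments [2] in which branching hardly improved on its root bound, Anjos and Vannelli [3] added triangle inequalities at the root. The resulting relaxation $\mathcal X_n^\triangle$ solved instances with thirty facilities. These relaxations were developed further in [14] and remain in use [5, 6].

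We ask whether the weakness of branching reported in [3] can be proved, and whether it persists once the cuts are added.

Exponential lower bounds for branch-and-bound go back to a parity example of Jeroslow [16]. They are also known for general disjunctions [9] and for semialgebraic proof systems [13], and nearly exponential bounds are known for random travelling salesman instances [11]. Basu et al. [4] give examples where cutting planes beat branching exponentially. These bounds are at most simply exponential in the number of items, so an analogue for the SRFLP would still be of the order $2^{O(n)}$ of dynamic programming. The closest precedent for a factorial bound is the $2^{\Theta(n\log n)}$ size of tree-like resolution proofs of the pigeonhole principle [8, 15]. We know of no earlier lower bound on tree size for the relaxations of [1, 3].

We show that branching can be almost as expensive as listing all layouts. Our model allows every branching rule whose subproblems are defined by precedence relations. It excludes branching on products of ordering variables or on general linear disjunctions, and pruning by symmetry or dominance. The factorial bounds concern instances whose relative gap tends to zero; fixed tolerances are treated in Theorem 2.

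Section 2 defines the model and gives upper bounds. In Section 3 we construct instances that $\mathcal X_n^\triangle$ solves at the root, but for which branching with $\mathcal X_n$ needs $(n!)^{1-o(1)}$ leaves. In Section 4 we show that, for disjoint subproblems and even $n$, the worst case for either relaxation is $n!/2^{\Theta(n)}$ leaves. We also determine the rate at which branching closes the gap on $K_{n/2,n/2}$. In Section 5 we treat relaxations whose level grows with $n$. The constants in Sections 4 and 5 are large, and those results are asymptotic.

## 2 The Quadratic Formulation and its Relaxations at a Node

A layout is a permutation $\pi$ of $[n]$, where $\pi(i)$ is the position of facility $i$. Let $R_{ij}=1$ if $\pi(i)>\pi(j)$ and $R_{ij}=-1$ otherwise, so that $R_{ji}=-R_{ij}$. Then $B_{ihj}=(1-R_{hi}R_{hj})/2$ indicates that $h$ lies between $i$ and $j$. The transitivity equations of [1] read
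$$B_{ihj}+B_{hij}+B_{hji}=1,\tag{1}$$
and the objective is
$$\mathrm{cost}=\sum_{i<j}c_{ij}d_{ij},\qquad d_{ij}=\frac{\ell_i+\ell_j}{2}+\sum_{h\ne i,j}\ell_hB_{ihj}.\tag{2}$$
Its minimum is denoted by OPT.

The relaxation $\mathcal X_n$ replaces the products $R_pR_{p'}$, for pairs $p$ and $p'$, by the entries of a matrix $X\succeq0$ with unit diagonal, and imposes (1). The relaxation $\mathcal X_n^\triangle$ also imposes the linearization of every triangle inequality $1+\alpha\beta+\alpha\gamma+\beta\gamma\ge0$, where $\alpha,\beta,\gamma$ are variables or their negatives.

By (1), the sum $\sum_{i<j}\ell_i\ell_jd_{ij}$ is constant. Adding a common multiple of $\ell_i\ell_j$ to the weights therefore shifts OPT and all the bounds below by the same amount. We may thus construct instances with signed weights and make them nonnegative afterwards.

### 2.1 Nodes and Bounds

A *node* is a partial order $P$ on $[n]$. Let $\mathcal L(P)$ be the set of layouts with $\pi(i)<\pi(j)$ whenever $i<_Pj$. To use $\mathcal X_n$ or $\mathcal X_n^\triangle$ at $P$, one fixes $X_{p,p'}$ whenever $P$ decides both pairs.

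We also consider a strong form of the Lasserre hierarchy [18]. A *level-$k$ functional* at $P$ is a linear functional $E$ on the polynomials in $R$ of degree at most $2k$ such that:

- $E1=1$;
- $Ef^2\ge0$ whenever $\deg f\le k$;
- $Ef=0$ whenever $f$ vanishes on $\mathcal L(P)$.

Let $z_k(P)$ be the minimum of $E(\mathrm{cost})$ over these functionals. It can only increase when $\mathcal L(P)$ shrinks.

Setting $X_{p,p'}=E(R_pR_{p'})$ shows that level 1 is at least as strong as $\mathcal X_n$. The left side $T$ of a triangle inequality satisfies $T=T^2/4$, so level 2 is at least as strong as $\mathcal X_n^\triangle$. A nonnegative function of $k$ signs is the square of a polynomial of degree at most $k$. Hence level 6 enforces all pentagonal and hexagonal inequalities, including those derived in [3].

A *cover* is a family of nodes, called leaves, whose sets $\mathcal L(P)$ together contain every layout. It is a *branching* if these sets are disjoint. Its *bound* is the least bound of a leaf. For integer data, the costs of layouts differ by integers, so we call a cover *conclusive* if its bound exceeds $\mathrm{OPT}-1$.

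Every tree that branches on variables $R_{ij}$, or on the facility to be placed next, gives a branching. Each discarded subproblem counts as a leaf. If one variable is fixed at the root to remove the reflection symmetry, we add the mirror images of the leaves, which doubles their number.

**Lemma 1** *Every instance with $n\ge3$ has a branching with $n!/2^{\lfloor n/2\rfloor}$ leaves whose $\mathcal X_n$ bound is OPT. For $1\le k\le n$, it has a branching with at most $(2n/k)^n$ leaves whose level-$k$ bound is OPT.*

**Proof:** Cut the positions into consecutive blocks of size $k+1$, the last possibly shorter. Use one leaf for each assignment of facilities to blocks. There are at most $\lceil n/(k+1)\rceil^n\le(2n/k)^n$ leaves, and exactly $n!/2^{\lfloor n/2\rfloor}$ if $k=1$.

At a leaf, $R_{hi}R_{hj}$ depends only on the order within the block of $h$. The cost is therefore a sum of functions $f$, one for each block. The indicator of an order of a block is a product of at most $k$ affine factors, so $\sqrt{f-\min f}$ is represented by a polynomial of degree at most $k$. Thus $Ef\ge\min f$, and the bound at the leaf is exact.

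For $k=1$, write a feasible $X\in\mathcal X_n$ as a Gram matrix. The decided pairs have vectors $R_pv_0$ for one unit vector $v_0$, and every product in (2) involves a decided pair. The objective is therefore affine in the numbers $\langle v_0,v_p\rangle\in[-1,1]$ of the undecided pairs. Its minimum over this cube is attained at a vertex, which is a layout of the leaf. ∎

### 2.2 Fractional Solutions at a Node

We use the following theorem of Grigoriev [12] and Laurent [19]. *Let $r=2k+1$ and $\sigma(x)=x_1+\dots+x_r$. There is a linear functional $\tilde E$ on the functions of degree at most $2k$ on $\{\pm1\}^r$ such that $\tilde E1=1$, $\tilde Ef^2\ge0$ for $\deg f\le k$, and*
$$\tilde E\sigma^2=0.\tag{3}$$

To transfer $\tilde E$ to a node $P$, take $\pi\in\mathcal L(P)$ and some disjoint intervals of positions. In each interval, choose a sign $\delta$ and $r$ facilities $u_1,\dots,u_r$, called *movers*. Each mover must be incomparable in $P$ with every other facility of its interval.

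For $x\in\{\pm1\}^r$, define the layout $\pi_x$ by rearranging each interval as follows. Remove its movers. Then, for $s=1,\dots,r$ in turn, attach $u_s$ at the left end if $\delta x_s=1$, and at the right end otherwise. The same $x$ is used in all intervals.

**Lemma 2** *We have $z_k(P)\le\tilde E\,\mathrm{cost}(\pi_x)$. If $Y$ is affine in $R$, then $\tilde E\,Y(\pi_x)^2\le\max_xY(\pi_x)^2$.*

**Proof:** In $\pi_x$ we have $R_{hu_s}=\delta x_s$ whenever $h$ is a non-mover of the same interval or one of $u_1,\dots,u_{s-1}$. All other pairs keep their order. Hence $\pi_x\in\mathcal L(P)$, and every variable is affine in $x$. Substitution does not raise degrees, so $f\mapsto\tilde Ef(R(\pi_x))$ is a level-$k$ functional at $P$.

Write $Y(\pi_x)=a_0+\sum_sa_sx_s$. The first and second moments of $\tilde E$ lie in $[-1,1]$, so $\tilde EY^2\le(\sum_{s\ge0}|a_s|)^2=\max_xY^2$. ∎

## 3 Branching versus Triangle Inequalities

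Take $m$ couples $(u_i,v_i)$ of facilities of length 1, and $n-2m$ *long* facilities of length $\Lambda=9n^3$. Choose the weights so that
$$\mathrm{cost}=\sum_{i=1}^m\ \sum_{j\text{ long}}\big(d_{u_iv_i}+d_{u_ij}-d_{v_ij}\big).\tag{4}$$
Adding $\ell_i\ell_j$ to each $c_{ij}$ gives nonnegative integer weights of size $O(n^6)$. We compute with (4).

**Lemma 3** *Both OPT and the root bound of $\mathcal X_n^\triangle$ equal $0$.*

**Proof:** By (2), the term of (4) for $u,v,j$ equals
$$\ell_u(1-B_{vuj})+\ell_vB_{uvj}+\ell_jB_{ujv}+\sum_{h\ne u,v,j}\ell_h(B_{uhv}+B_{uhj}-B_{vhj}).$$
On $\mathcal X_n^\triangle$ each $B$ lies in $[0,1]$, and each bracket in the sum is nonnegative by a triangle inequality. The value 0 is attained by placing all the $v_i$ first, then all the $u_i$, then the long facilities. ∎

Call a layout *coupled* if each $u_i$ immediately precedes $v_i$.

**Lemma 4** *Suppose that $\mathcal L(P)$ contains two coupled layouts, in which two long facilities $h,j$ and a couple $(u,v)$ appear in the orders $h,u,v,j$ and $j,u,v,h$ respectively. Then $z_1(P)\le-1$.*

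**Proof:** Regard each couple as one object, and intersect the two linear orders of the objects. In the resulting partial order, $h$, $j$ and $(u,v)$ form an antichain. List first the objects below some member of this antichain, then the antichain, then the rest, following a linear extension within each part. This gives a coupled layout in $\mathcal L(P)$ in which $h,j,u,v$ occupy consecutive positions.

For $x\in\{\pm1\}$ and $y\in\{0,1\}$, rearrange this block as follows. Use the order $h,u,v$ if $y=0$ and $u,h,v$ if $y=1$. Place $j$ first if $x=1$ and last if $x=-1$. Then
$$R_{hj}=R_{uj}=R_{vj}=x,\qquad R_{hu}=2y-1,$$
and all other variables are constant. These four pairs are incomparable in $P$, so all four layouts lie in $\mathcal L(P)$.

Let $\nu$ be the number of long facilities to the right of the block. For the couple $(u,v)$, a long facility to its left contributes 0 to (4), and one to its right contributes $2d_{uv}=2(1+\Lambda y)$. The facility $h$ contributes $(1+\Lambda)y$. Therefore
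$$\mathrm{cost}=\alpha+(2\nu+1-x)(1+\Lambda y)+(1+\Lambda)y,$$
where the constant $\alpha\le2(m-1)(n-2m)$ comes from the other couples.

Put $\eta=1/(1+16n^2)$, and define a functional on the functions of $(x,y)$ by
$$E1=1,\qquad Ex=0,\qquad Ey=\eta,\qquad Exy=4n\eta.$$
Its moment matrix on $1,x,y$ is the Gram matrix of $(1,0)$, $(0,1)$ and $(\eta,4n\eta)$. Substitution therefore gives a level-1 functional at $P$. Since $\alpha+2\nu+2\le2m(n-2m)\le n^2/4$ and $2\nu+2\le2n$,
$$E(\mathrm{cost})=\alpha+2\nu+1+\eta+\Lambda\eta(2\nu+2-4n)\le\frac{n^2}4-2n\Lambda\eta\le-\frac{3n^2}{4}.\qquad∎$$

**Theorem 1** *On instance (4), $\mathcal X_n^\triangle$ is exact at the root. For any nonnegative integers with $n_0+\dots+n_m=n-2m$, every cover that is conclusive for $\mathcal X_n$, or at level 1, has at least*
$$\frac{(n-2m)!}{n_0!\cdots n_m!}$$
*leaves. For $n\ge8$ and $m=\lfloor n/\ln n\rfloor$, it has at least $(n/(15\ln n))^n=(n!)^{1-o(1)}$ leaves.*

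**Proof:** Fix the order of the couples, which then delimit $m+1$ spaces. Choose one coupled layout for each assignment of the long facilities to these spaces with $n_0,\dots,n_m$ members.

For any two of the chosen layouts, some couple has different sets of long facilities to its left. These sets have equal size, so each has an element missing from the other. By Lemma 4, the two layouts cannot share a leaf of a conclusive cover.

There are at most $2^n$ vectors $(n_0,\dots,n_m)$, so the largest multinomial coefficient is at least $(m+1)^{n-2m}/2^n$. For the stated $m$, this is at least $(n/\ln n)^n/(2e^2)^n$. ∎

For $n=30$ and $m=4$, the theorem gives $22!/(5!^2\,4!^3)>5\cdot10^{12}$ leaves.

## 4 Branching on Complete Bipartite Graphs

We now allow cuts at every node.

### 4.1 The Instances

Let $b$ be an even divisor of $n$. Divide $n$ facilities of unit length into groups of size $b$. Give half of each group the *charge* $q_i=1$ and the other half $q_i=-1$. The instance $G_{n,b}$ has $c_{ij}=1$ if $i$ and $j$ are oppositely charged members of one group, and $c_{ij}=0$ otherwise. Thus $G_{n,n}=K_{n/2,n/2}$.

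Let $W$ be the partial order that places the groups one after another in a fixed sequence. Define
$$Y_h=\sum_{i\ne h}q_iR_{hi}.$$
The total charge is zero, so $Y_h$ equals $q_h$ plus twice the charge to the left of $h$. In particular, $Y_h$ is odd.

Call $\pi\in\mathcal L(W)$ *alternating* if its charges read $1,-1,1,-1,\dots$. In an alternating layout, every $Y_h$ equals 1.

**Lemma 5** *For $G_{n,b}$ we have $\mathrm{OPT}=n(b^2+2)/12$, and on $\mathcal L(W)$*
$$\mathrm{cost}=\mathrm{OPT}+\frac18\sum_h(Y_h^2-1).\tag{5}$$
*If $b=n$, the linearization of (5) holds on all of $\mathcal X_n$.*

**Proof:** First let $b=n$, so that $c_{ij}=(1-q_iq_j)/2$. By (1), $\sum_{i<j}d_{ij}=(n^3-n)/6$. We also have $d_{ij}=\frac n2-\frac12\sum_{h\ne i,j}R_{hi}R_{hj}$ and $\sum_{i<j}q_iq_j=-n/2$. Hence
$$-\sum_{i<j}q_iq_jd_{ij}=\frac{n^2}4+\frac14\sum_h\big(Y_h^2-(n-1)\big)=\frac n2+\frac14\sum_h(Y_h^2-1).$$
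Averaging the two identities gives (5) with the stated constant, using only (1) and $R_{ij}^2=1$. This constant is the optimum because $Y_h^2\ge1$, with equality in alternating layouts.

For general $b$, making each group contiguous does not increase any distance within a group. Now sum over the groups, noting that on $\mathcal L(W)$ the other groups contribute zero to $Y_h$. ∎

For $b=n$, the $n$ inequalities $Y_h^2\ge1$ close the gap at the root. They are switched odd clique inequalities of the cut polytope [10], whose smallest cases are the triangle and pentagonal inequalities.

### 4.2 Finding a Leaf with Large Slacks

A leaf with an exact bound can contain very many optimal layouts. For example, let $b=n$, and let $P$ consist of $n/2$ disjoint relations $u<_Pv$ with $q_u=1$ and $q_v=-1$. It contains $(n/2)!$ alternating layouts. On $\mathcal L(P)$ we have $R_{hu}-R_{hv}=\frac12(R_{hu}-R_{hv})^2$ for $h\neq u,v$. This gives $EY_h\ge1$ for every $h$, and so $z_1(P)=\mathrm{OPT}$.

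In this example a facility of an alternating layout can move freely in only one direction. We shall use the disjointness of the leaves to find freedom in both directions.

For $\pi\in\mathcal L(P)$, define
$$g^-(u)=\pi(u)-\max\big(\{0\}\cup\{\pi(v):v<_Pu\}\big),$$
$$g^+(u)=\min\big(\{n+1\}\cup\{\pi(v):v>_Pu\}\big)-\pi(u).$$
The *slack* of $u$ is $g(u)=\min(g^-(u),g^+(u))$. Every other facility at distance less than $g(u)$ from $u$ is incomparable with $u$.

The next proof uses the volume of the order polytope and a discrete form of Stanley's transfer map [23]. Similar estimates are used in sorting under partial information [7, 17].

**Lemma 6** *Let $\emptyset\ne\mathcal A\subseteq\mathcal L(P)$ and $0<\varepsilon\le1$. Some $\pi\in\mathcal A$ satisfies*
$$\sum_u\ln g(u)\ge(2-2\varepsilon)\ln|\mathcal A|-\ln|\mathcal L(P)|-n\ln(8e/\varepsilon^2).$$

**Proof:** For any $\pi\in\mathcal L(P)$, consider the open box
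$$\prod_u\Big(\pi(u)-\tfrac12g^-(u),\ \pi(u)+\tfrac12g^+(u)\Big).$$
It lies in the cube $(\frac12,n+\frac12)^n$, and the coordinates of each of its points respect $P$. The part of this cube that respects $P$ has volume $|\mathcal L(P)|\,n^n/n!$. Hence
$$\prod_u\big(g^-(u)+g^+(u)\big)\le(2e)^n|\mathcal L(P)|.\tag{6}$$

By induction along $P$, the vector $g^-$ of positive integers determines $\pi$. The same holds for $g^+$. For either sign, therefore,
$$\sum_{\pi\in\mathcal A}\prod_ug^\pm(u)^{-1-\varepsilon}\le\Big(\sum_{t\ge1}t^{-1-\varepsilon}\Big)^n\le(2/\varepsilon)^n.$$
By the Cauchy–Schwarz inequality, the sum over $\mathcal A$ of $\prod_u(g^-(u)g^+(u))^{-(1+\varepsilon)/2}$ obeys the same bound. Its smallest term gives a layout with
$$\sum_u\ln\big(g^-(u)g^+(u)\big)\ge\frac{2}{1+\varepsilon}\Big(\ln|\mathcal A|-n\ln\frac2\varepsilon\Big)\ge(2-2\varepsilon)\ln|\mathcal A|-2n\ln\frac2\varepsilon.$$
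The claim follows from (6) and $g\ge g^-g^+/(g^-+g^+)$. ∎

**Lemma 7** *Suppose that a branching has $N\le(be^{-\lambda})^n$ leaves, where $\lambda\ge2$. Then there are a partial order $P$, containing both $W$ and a leaf, and an alternating $\pi\in\mathcal L(P)$ with*
$$\frac1n\sum_u\ln g(u)\ge\lambda-2\ln\lambda-9.$$

**Proof:** Add the relations of $W$ to each leaf, and drop the leaves that become inconsistent. The resulting nodes partition $\mathcal L(W)$.

Let $A$ be the number of alternating layouts. Then $A\ge2^{-n}|\mathcal L(W)|\ge(b/2e)^n$. The nodes in which alternating layouts have density less than $4^{-n}$ contain at most $A/2$ of them in total. So one of the other nodes, $P$, has a set $\mathcal A$ of alternating layouts with
$$|\mathcal L(P)|\le4^n|\mathcal A|,\qquad|\mathcal A|\ge\frac A{2N}\ge\Big(\frac{e^\lambda}{4e}\Big)^n.$$
Lemma 6 with $\varepsilon=1/\lambda$ gives $\pi\in\mathcal A$ with
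$$\frac1n\sum_u\ln g(u)\ge\Big(1-\frac2\lambda\Big)\big(\lambda-\ln(4e)\big)-\ln(32e\lambda^2)\ge\lambda-2\ln\lambda-4-\ln128.\qquad∎$$

### 4.3 From Slacks to Fractional Solutions

**Lemma 8** *Let $P$ contain $W$, let $\pi\in\mathcal L(P)$ be alternating, and let $F_j$ be the number of facilities with $g(u)\ge4^j$. For every $j\ge1$,*
$$8\big(\mathrm{OPT}-z_k(P)\big)\ge F_j-332\,k^2\,2^{-j}n.$$

**Proof:** The left side is nonnegative because $\pi$ is optimal. We may assume $4^j\le n$, since otherwise $F_j=0$.

Cut the positions into at most $2n/4^j$ *windows* of length $4^j$, and each window into *cells* of length $2^j$. The last window and the last cell may be shorter. Call $u$ *free* if $g(u)\ge4^j$. A free facility is incomparable with the rest of its window.

Consider a window with $f$ free facilities, and let $q$ be a charge carried by at least half of them. Call a cell *rich* if it contains at least $k+1$ free facilities of charge $q$. Let $\mu$ be the number of rich cells. A cell contains at most $2^{j-1}$ facilities of charge $q$, and there are at most $2^j$ cells. Hence
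$$f\le(\mu+2k)2^j.\tag{7}$$

If $\mu\le1$, leave the window unchanged. Otherwise, let $I$ extend from the start of the first rich cell to the end of the last. Let $M$ be the set of facilities strictly between these two cells. By (7),
$$|M|\ge(\mu-2)2^j\ge f-(2k+2)2^j.$$
Choose free facilities of charge $q$ as movers. If $q=1$, take $k+1$ from the first rich cell and $k$ from the last. If $q=-1$, exchange these numbers. In either case, the movers contribute exactly 1 to $Y_h(\pi)$ for every $h\in M$.

Apply Lemma 2 to all the intervals $I$ at once, each with its own sign $\delta=q$. There are three cases.

- If $h$ lies in no interval, then $Y_h(\pi_x)=1$.
- If $h\in M$, then the mover $u_s$ of its interval now contributes $x_s$. Thus $Y_h(\pi_x)=\sigma(x)$, and $\tilde EY_h^2=0$ by (3).
- If $h$ comes from an end cell of $I$, then the set to its left in $\pi_x$ differs from a prefix of $\pi$ only in movers of $I$. Its charge has absolute value at most $r+1$. Thus $|Y_h|\le2r+3\le9k$, and $\tilde EY_h^2\le81k^2$.

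A modified window therefore contributes at most
$$-|M|+162k^22^j\le-f+166k^22^j$$
to $\tilde E\sum_h(Y_h^2-1)$. An unchanged window contributes 0, which obeys the same final bound by (7). Summing over the windows and using (5) completes the proof. ∎

### 4.4 The Number of Leaves

**Lemma 9** *Suppose that a branching for $G_{n,b}$ has at most $(be^{-\lambda})^n$ leaves, where $\lambda\ge2$, and that its level-$k$ bound is $\mathrm{OPT}-\gamma n/8$. Then*
$$\lambda-2\ln\lambda\le\gamma\ln b+4\ln k+25.$$

**Proof:** Take $P$ and $\pi$ from Lemma 7. The value $z_k(P)$ is at least the bound of the branching, and $\gamma\ge0$. By Lemma 8,
$$F_j/n\le\gamma+\min(1,332k^22^{-j}).$$
Since $P$ contains $W$, every slack is at most $b$. Hence
$$\frac1n\sum_u\log_4g(u)\le1+\sum_{1\le j\le\log_4b}\frac{F_j}n\le\gamma\log_4b+\log_2(332k^2)+3.$$
Multiplying by $\ln4$ gives $\frac1n\sum_u\ln g(u)\le\gamma\ln b+4\ln k+16$. Compare this with Lemma 7. ∎

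**Theorem 2** *There is an absolute constant $C$ such that the following hold for every $k\ge1$.*

*(a) For even $n$, every branching for $K_{n/2,n/2}$ that is conclusive at level $k$ has at least $(n/(Ck^5))^n$ leaves.*

*(b) Every branching for $G_{n,b}$ whose level-$k$ bound is at least $\big(1-\frac1{b^2\ln b}\big)\mathrm{OPT}$ has at least $(b/(Ck^5))^n$ leaves.*

**Proof:** In (a), we have $b=n$ and $\gamma<8/n$. In (b), the relative gap is $3\gamma/(2b^2+4)\ge\gamma/b^2$. In both cases $\gamma\ln b\le3$.

Write the number of leaves as $(be^{-\lambda})^n$. If $\lambda\ge2$, then Lemma 9 and the inequality $2\ln\lambda\le\lambda/5+3$ give $\lambda\le5\ln k+39$. We may take $C=e^{39}$. ∎

By part (a) and Lemma 1, the smallest conclusive branching for $K_{n/2,n/2}$ has $n!/2^{\Theta(n)}$ leaves. This is also the worst case over all instances with $n$ facilities. Both statements hold for $\mathcal X_n$, for $\mathcal X_n^\triangle$, and for every fixed level.

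By part (b), for every fixed level and every constant $D$, some fixed positive tolerance requires $D^n$ leaves for infinitely many $n$.

**Theorem 3** *Let $n\to\infty$ through even values, and let $0\le\theta\le1$. Use $\mathcal X_n$, $\mathcal X_n^\triangle$, or a level $k=n^{o(1)}$. On $K_{n/2,n/2}$, the best bound of a branching with at most $(n!)^\theta$ leaves is*
$$\mathrm{OPT}-\big(1-\theta+o(1)\big)\frac n8,$$
*uniformly in $\theta$. Thus the root gap is $(1-o(1))n/8$, and the best such branching closes a fraction $\theta+o(1)$ of it.*

**Proof:** Put $\lambda=(1-\theta)\ln n$. If $\lambda\ge2$, Lemma 9 gives
$$\gamma\ge1-\theta-\frac{2\ln\ln n+4\ln k+25}{\ln n}.$$
If $\lambda<2$, this inequality follows from $\gamma\ge0$. The case $k=2$ covers $\mathcal X_n$ and $\mathcal X_n^\triangle$.

Conversely, let $t=\lfloor\theta\ln(n!)/\ln n\rfloor=(\theta-o(1))n$. Use one leaf for each choice of the first $t$ facilities, in order. There are at most $n^t\le(n!)^\theta$ leaves. On $\mathcal X_n$ at such a leaf, the linearization of $Y_h^2$ is an odd square for these $t$ facilities. It is nonnegative for the others, since $X\succeq0$. By Lemma 5, the bound is at least $\mathrm{OPT}-(n-t)/8$. ∎

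The theorem does not depend on the symmetry of the instance. Changing each weight by at most $n^{-3}$ changes OPT and every bound by less than 1, and a generic change makes the optimal layout unique up to reflection.

## 5 Relaxations of Higher Level

We finally determine the dependence on $k$ when $k\ge\ln n$. The argument also applies to overlapping leaves. Let $n\ge3$, let all lengths be 1, and put $K=\max(k,\lceil\ln n\rceil)$.

Start with the interval of positions $\{2,\dots,n\}$. Whenever an interval has at least $2K$ positions, assign to it a new facility $a$, called an *anchor*, and denote the interval by $J_a$. Let $t_a$ be a middle position of $J_a$, and continue with the two parts of $J_a\setminus\{t_a\}$. Each part has size at most $|J_a|/2$.

Let $D\le\log_2n$ be the largest depth of an anchor in this recursion, and set
$$w_a=2(8n^3)^{D-\mathrm{depth}(a)},\qquad Z_a=2\pi(a)-2t_a-1.$$
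The quantity $Z_a$ is odd. It is affine in $R$, because $2\pi(a)=n+1+\sum_{j\ne a}R_{aj}$.

Choose a facility $o$ that is not an anchor, and define the weights by
$$\mathrm{cost}=\sum_a4w_a\Big(\sum_{j\ne a}d_{aj}+(n-2t_a)d_{oa}\Big)-\Omega\sum_{j\ne o}d_{oj}.$$
Here $\Omega$ is an integer larger than the range of the first sum over all layouts. The weights can be made nonnegative integers with $O(\log^2n)$ bits.

For every facility $i$,
$$\sum_{j\ne i}d_{ij}=\pi(i)^2-(n+1)\pi(i)+\binom{n+1}2.$$
Hence every optimal layout has $o$ at an end, and by reflection some optimal layout has $\pi(o)=1$. When $\pi(o)=1$ we have $d_{oa}=\pi(a)-1$, so the cost is $\sum_aw_aZ_a^2$ plus a constant.

Call $\pi$ a *home layout* if $\pi(o)=1$ and $\pi(a)=t_a$ for every anchor. Home layouts have all $Z_a=-1$, so they are optimal. Therefore
$$\mathrm{cost}=\mathrm{OPT}+\sum_aw_a(Z_a^2-1)\quad\text{whenever }\pi(o)=1.\tag{8}$$

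Recall that a family of sets *shatters* $A$ if every subset of $A$ is the intersection of $A$ with a member of the family.

**Lemma 10** *Let $z_k(P)>\mathrm{OPT}-1$. Fix an anchor $a$ and a set $U$, and consider the home layouts in $\mathcal L(P)$ in which $U$ occupies $J_a$. The subsets of $U$ lying to the left of $a$ in these layouts shatter no set of size $r=2k+1$.*

**Proof:** Suppose that they shatter such a set $A$. Then $A'=A\cup\{a\}$ is an antichain of $P$. Let $U^-$ be the set of elements of $U\setminus A'$ that lie below some member of $A'$, and let $U^+$ be the set of those above some member. These two sets are disjoint.

Let $J_a$ have $L^-$ positions to the left of $t_a$ and $L^+$ to the right. One of the layouts has all of $A$ to the left of $a$, and another has all of $A$ to the right. Hence $|U^-|\le L^--r$ and $|U^+|\le L^+-r$.

Take one of these layouts and rearrange $J_a$. List $U^-$, then the elements incomparable with all of $A'$, then $U^+$, keeping the old order within each part. Insert $A'$ as a block after the first $L^--k$ elements, leaving $L^+-k-1$ elements after it. All of $U^-$ precedes the block and all of $U^+$ follows it. The new layout therefore lies in $\mathcal L(P)$, and $A'$ occupies positions $t_a-k,\dots,t_a+k+1$.

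Apply Lemma 2 to this block, with movers $A$ and $\delta=1$. Then $Z_a(\pi_x)=\sigma(x)$, so $\tilde EZ_a^2=0$. Anchors outside $U$ do not move. Each other anchor $a'\in U$ has $w_{a'}\le w_a/(8n^3)$ and $|Z_{a'}|\le2n$. By (8),
$$z_k(P)\le\mathrm{OPT}-w_a+n\cdot4n^2\cdot\frac{w_a}{8n^3}\le\mathrm{OPT}-1,$$
a contradiction. ∎

**Theorem 4** *Let $n\ge3$, $k\ge1$ and $K=\max(k,\lceil\ln n\rceil)$. There is an instance with unit lengths and nonnegative integer weights of $O(\log^2n)$ bits for which every cover that is conclusive at level $k$ has at least $(n/(2e^8K))^n$ leaves. Consequently, for $\ln n\le k\le n$, the worst-case number of leaves is $(\Theta(n/k))^n$, both for covers and for branchings.*

**Proof:** We may assume $n>2K$, since otherwise the lower bound is trivial. For each $i\ge1$, the intervals with $2^iK\le|J_a|<2^{i+1}K$ are disjoint, so there are at most $n/(2^iK)$ of them. In particular, there are at most $n/K\le n/\ln n$ anchors. The number of home layouts is therefore at least
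$$n!\,/\,n^{1+n/\ln n}\ge(n/e^3)^n.$$

We count the home layouts in one leaf by choosing how each $J_a$ is split, from the top of the recursion down. The Sauer–Shelah lemma [21] states that, for $1\le d\le s$, a family of subsets of an $s$-set that shatters no set of size $d+1$ has at most $(es/d)^d$ members. By Lemma 10, there are at most $(e|J_a|/2K)^{2K}$ choices at anchor $a$. The logarithm of the product of these bounds is at most
$$\sum_{i\ge1}\frac n{2^iK}\cdot2K\ln(e2^i)=2n(1+2\ln2)\le5n.$$

The intervals that are not split have fewer than $2K$ positions each, so their internal orders can be chosen in at most $(2K)^n$ ways. A leaf thus contains at most $(2e^5K)^n$ home layouts, which proves the lower bound. The upper bound is Lemma 1. ∎

In particular, precedence branching at any level $k=o(n)$ needs superexponentially many leaves in the worst case.

## References

[1] M.F. Anjos, A. Kennings, and A. Vannelli. A semidefinite optimization approach for the single-row layout problem with unequal dimensions. *Discrete Optim.*, 2:113–122, 2005.

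[2] M.F. Anjos and A. Vannelli. On the computational performance of a semidefinite programming approach to single row layout problems. In *Operations Research Proceedings 2005*. Springer, 2006.

[3] M.F. Anjos and A. Vannelli. Globally optimal solutions for large single-row facility layout problems. Preprint, May 2006.

[4] A. Basu, M. Conforti, M. Di Summa, and H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization. *Math. Program.*, 198:787–810, 2023.

[5] C. Brandstetter, E. Gaar, and M. Sinnl. An semidefinite programming-based ε-constraint method for the bi-objective single-row facility layout problem. arXiv:2607.00611, 2026.

[6] D. Brosch, J. Schwiddessen, and A. Wiegele. The Augmented Mixing Method: computing high-accuracy primal-dual solutions to large-scale SDPs via column updates. arXiv:2507.20386, 2025.

[7] J. Cardinal, S. Fiorini, G. Joret, R.M. Jungers, and J.I. Munro. Sorting under partial information (without the ellipsoid algorithm). *Combinatorica*, 33:655–697, 2013.

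[8] S. Dantchev and S. Riis. Tree resolution proofs of the weak pigeon-hole principle. In *Proc. IEEE Conference on Computational Complexity*, 2001.

[9] S.S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. *Math. Program.*, 198:539–559, 2023.

[10] M.M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[11] A. Frieze and W. Pegden. Separating subadditive Euclidean functionals. arXiv:1501.01944, 2015.

[12] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complexity*, 10:139–154, 2001.

[13] D. Grigoriev, E.A. Hirsch, and D.V. Pasechnik. Complexity of semialgebraic proofs. *Mosc. Math. J.*, 2:647–679, 2002.

[14] P. Hungerländer and F. Rendl. A computational study and survey of methods for the single-row facility layout problem. *Comput. Optim. Appl.*, 55:1–20, 2013.

[15] K. Iwama and S. Miyazaki. Tree-like resolution is superpolynomially slower than DAG-like resolution for the pigeonhole principle. In *Proc. ISAAC*, 1999.

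[16] R.G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Math. Program.*, 6:105–109, 1974.

[17] J. Kahn and J.H. Kim. Entropy and sorting. *J. Comput. System Sci.*, 51:390–399, 1995.

[18] J.B. Lasserre. An explicit equivalent positive semidefinite program for nonlinear 0-1 programs. *SIAM J. Optim.*, 12:756–769, 2002.

[19] M. Laurent. Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. *Math. Oper. Res.*, 28:871–883, 2003.

[20] J.-C. Picard and M. Queyranne. On the one-dimensional space allocation problem. *Oper. Res.*, 29:371–391, 1981.

[21] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 13:145–147, 1972.

[22] D.M. Simmons. One-dimensional space allocation: an ordering algorithm. *Oper. Res.*, 17:812–826, 1969.

[23] R.P. Stanley. Two poset polytopes. *Discrete Comput. Geom.*, 1:9–23, 1986.
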